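# Partial Mean Processes without Control Variables: Simultaneous Continuous Treatments and Unrestricted Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variables identify continuous treatment effects when the first stage can be inverted for its unobservables. This paper identifies the distribution of potential outcomes when $k$ continuous treatments are determined simultaneously and the unobservables in both stages have arbitrary dimension. The instruments move a common schedule, such as a tariff or a tax, which need not be observed. The main contribution is a necessary and sufficient rank condition on the minors of the schedule's Jacobian. At least $k+1$ different Jacobians are needed, and $k+1$ well-chosen ones suffice. For generic Jacobians the required number is $\binom{2k}{k}$, or a Catalan number if they are symmetric. A weighted local polynomial estimator converges weakly at the rate of a randomized experiment. When the slope instrument has range $\Delta$, the minimax rate corresponds to $n\Delta^{2k}$ observations. The results are illustrated with multi-good demand under taxes and with nonlinear budget sets.

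## 1 Introduction

This paper concerns the causal effects of several continuous treatments that are determined together, such as the inputs of a firm or the prices of related goods. Lee (2018) estimates the distribution of the potential outcome $Y(t)$ by a partial mean: the outcome is regressed on the treatment and a generated control variable, which is then integrated out. When the control variable comes from instruments, the first stage must be invertible for its unobservables. This excludes units that differ freely in both the level and the slope of their marginal costs, even in a linear system.

We remove this restriction. The treatment $T\in\mathbb R^k$ solves
$$\xi(T,\eta)=c(T,Z).\tag{1}$$
The schedule $c$ is common to all units and is moved by the instruments $Z$. The function $\xi(\cdot,\eta)$ is specific to the unit, and the type $\eta$ may be infinite-dimensional. The dependence of the outcome on $(T,\eta)$ is unrestricted.

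There are two generated regressors, the *level* $V=c(T,Z)$ and the *slope* $H=-\nabla_tc(T,Z)$. Let $m(H)$ be the vector of all minors of $H$. When the relevant densities and moments exist,
$$F_{Y|TZ}(y|t,z)\,f_{T|Z}(t|z)=m(H)'\theta(y,t,v),\qquad F_{Y(t)}(y)=\int\theta_{\det}(y,t,v)\,dv,\tag{2}$$
where $v$ and $H$ are evaluated at $(t,z)$ and $\theta_{\det}$ is the coefficient on $\det H$. So the outcome regression times the generalized propensity score is exactly linear in the minors, and the causal distribution is the partial mean of one coefficient.

A linear case shows the mechanism. Let two treatments solve $\zeta+ST+AT=P$. The vector $\zeta$ and the matrix $S$ are unit-specific, and the instruments are a vector $P$ and a scalar $A$. As $P$ varies uniformly, a unit chooses treatments near $t$ with frequency proportional to
$$\det(S+AI)=\det S+A\operatorname{tr}S+A^2 .$$
Inelastic units are overrepresented, and conditioning on $V$ does not correct this. The coefficient on $A^2$, however, is the same for every unit. A second difference across three values of $A$ therefore weights all units equally.

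Our main result is a rank condition that determines when such a cancellation is possible. If it holds, an observable signed weight reproduces a randomized experiment for every unit within reach of the instruments (Theorem 1). If it fails, two structures can generate identical data while the mean of an outcome in $[0,1]$ is nearly zero in one and nearly one in the other (Theorem 2). Theorem 3 gives the exact order conditions, and Theorem 4 covers unknown schedules. Theorems 5 and 6 give weak convergence of the estimated process and the minimax rate.

Two examples illustrate the results. Specific taxes combined with $k+1$ ad valorem rates identify the distribution of demand for $k$ goods, with arbitrary heterogeneity in demand and supply. Nonlinear budget sets identify treatment effects in the presence of unrestricted income effects.

Section 2 gives the model and the estimator. Section 3 presents the identification results, Section 4 the examples, and Section 5 the inference results. Section 6 concludes, and the Appendix contains the proofs.

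Throughout, functions are jointly measurable and $G^+$ is the Moore–Penrose inverse. The vector $m(H)$ includes the empty minor $1$ and has length $\binom{2k}{k}$. The unit vector $e$ selects $\det H$. Laplace's expansion gives
$$\det(S+H)=u(S)'m(H),\qquad e'u(S)=1,\tag{3}$$
where $u(S)$ collects the signed complementary minors of $S$.

### 1.1 Related Literature

Partial means originate in Newey (1994). Newey, Powell and Vella (1999) and Imbens and Newey (2009) construct control variables in triangular models. Kasy (2011) shows that the construction essentially requires scalar first-stage heterogeneity, and Blundell and Matzkin (2014) show that simultaneous systems admit it only under a separability condition. Kasy (2014) proposed identification from monotonicity in a scalar instrument alone, but see the erratum by Hoderlein, Holzmann, Kasy and Meister (2016). Hoderlein, Holzmann and Meister (2017) prove nonidentification in a linear random coefficient model.

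For simultaneous systems, Matzkin (2008) and Berry and Haile (2014, 2018) assume invertibility in one unobservable per equation, and Masten (2018) treats linear equations with random coefficients. With unrestricted heterogeneity and one treatment, Angrist, Graddy and Imbens (2000) and Chernozhukov, Fernández-Val, Newey and Quintas-Martinez (2026) identify compliance-weighted derivatives. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) obtain population effects by restricting a copula. Wang and Tchetgen Tchetgen (2018) and Chen, Zhang and Cui (2026) obtain them by restricting how the instrument and the confounder interact in the treatment distribution. We know of no published result that point identifies $F_{Y(t)}$ for $k\ge2$ simultaneous continuous treatments with unrestricted heterogeneity in both stages.

Several ingredients are borrowed. Weights that work for every response type appear in Heckman and Pinto (2018) and Navjeevan, Pinto and Santos (2023). For $k=1$ our rank condition only asks for two slopes, and the argument is a continuous version of those for ordered choice (Heckman, Urzua and Vytlacil, 2006; Cunha, Heckman and Navarro, 2007; Lee and Salanié, 2018). Our contribution is the case $k\ge2$, which has no such ordering. The Jacobian weighting is that of the Kac–Rice formula, and its polynomial expansion underlies Steiner's formula for Hessian measures (Colesanti and Hug, 2000).

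## 2 Setup and Estimation

The potential outcomes are $Y(t)=\phi(t,\eta)$, and we observe $(Y,T,Z)$ with $Y=Y(T)$. The treatment values of interest form a bounded, open, convex set $\mathcal T\subset\mathbb R^k$. Covariates can be conditioned on throughout. Until Section 5 the outcome may be a vector.

**Assumption 1 (Instruments).** $Z=(P,A)$ is independent of $\eta$. Given $A=a$, the vector $P\in\mathbb R^k$ has a density $f(p|a)$, and $\mathcal P_a=\{p:f(p|a)>0\}$ is open.

We call $A$ the *regime*. It may be discrete or continuous.

**Assumption 2 (Simultaneous First Stage).**

(i) For each $a$, $c(\cdot,\cdot,a)$ is $C^1$ on $\mathcal T\times\mathcal P_a$, and $\|\nabla_tc\|\le\bar H$ for a constant $\bar H$. Each map $p\mapsto c(t,p,a)$ is one-to-one with a nonsingular Jacobian.

(ii) $\xi(\cdot,\eta)$ is locally Lipschitz on $\mathcal T$. Its Jacobian, defined almost everywhere, is $S(t,\eta)$.

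(iii) $T=T(Z,\eta)$. For $t\in\mathcal T$, we have $T(z,\eta)=t$ if and only if $\xi(t,\eta)=c(t,z)$. At such a solution, $\det\{S(t,\eta)-\nabla_tc(t,z)\}\ge0$ whenever $S$ exists.

Part (iii) requires a unique solution and a common orientation. It holds when a unit maximizes a common concave revenue minus its own strictly convex cost. It also allows equilibrium systems with nonsymmetric Jacobians. Nothing is assumed outside $\mathcal T$, so corner solutions are allowed. The usual triangular model corresponds to $\xi(t,\eta)=\eta$, where $S=0$ for everyone. We often suppress $\eta$.

Let $\pi(t,v,a)$ be the value of $p\in\mathcal P_a$ that solves $c(t,p,a)=v$. It is $C^1$ on its open domain $\Omega_a$. On $\Omega_a$ define
$$H(t,v,a)=-\nabla_tc(t,\pi,a),\qquad \lambda(t,v,a)=\frac{f(\pi|a)}{|\det\nabla_pc(t,\pi,a)|},$$
and set both to zero elsewhere. Thus $\lambda(t,\cdot,a)$ is the density of $c(t,Z)$ in regime $a$. We assume $\int\lambda\,dF_A<\infty$, which is automatic with finitely many regimes, and define
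$$G(t,v)=\int m(H(t,v,a))\,m(H(t,v,a))'\,\lambda(t,v,a)\,dF_A(a).$$

**Rank Condition at $(t,v)$.** $e\in\operatorname{range}G(t,v)$.

The range of $G$ is spanned by the minor vectors of the schedules that pass through $(t,v)$. The vector $e=\lim_{s\to\infty}m(sI)/s^k$ represents an infinitely steep schedule, which assigns treatment $t$ to everyone. The condition says that this experiment is a linear combination of the observed schedules. It involves only $c$ and the distribution of $Z$, and it does not require any observed schedule to be steep.

Given an i.i.d. sample, estimation at $t_0\in\mathcal T$ has two steps.

**Step 1. (Generated Weight)** Estimate $W_i=e'G(T_i,V_i)^+m(H_i)$, or the weight in Theorem 4(a), by $\hat W_i$. This weight carries out the integration over $v$ in (2).

**Step 2. (Regression)** Let $K$ be a bounded, compactly supported density on $\mathbb R^k$. Let $r$ list the monomials of degree less than the smoothness order $\beta$, starting with $1$, and let $\iota$ be the first unit vector. With $K_i=h^{-k}K((T_i-t_0)/h)$ and $r_i=r((T_i-t_0)/h)$, set
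$$\hat F(y)=\iota'\Big(\sum_i\hat W_iK_ir_ir_i'\Big)^{-1}\sum_i\hat W_iK_ir_i\mathbf 1\{Y_i\le y\}.$$

## 3 Identification Results

### 3.1 Observable schedules

In this subsection $c$ is known. Let $\mathcal I$ be the set of $(t,v)$ at which the Rank Condition holds, and let $\mathcal I_M$ be its subset where $|G^+e|\le M$.

**Theorem 1 (Identification).** Suppose Assumptions 1 and 2 hold. For every $M$ and every bounded $\psi(t,v,y)$ that vanishes unless $(t,v)\in\mathcal I_M$,
$$\mathbb E[W\psi(T,V,Y)\mid\eta]=\int_{\mathcal T}\psi(t,\xi(t),Y(t))\,dt.\tag{4}$$
Consequently, for almost every $t$, the quantities
$$F^*_t(y)=\Pr\{Y(t)\le y,\ (t,\xi(t))\in\mathcal I\},\qquad P_t^*=\Pr\{(t,\xi(t))\notin\mathcal I\}$$
are identified, and
$$F_t^*(y)\le F_{Y(t)}(y)\le F_t^*(y)+P^*_t .$$
These bounds are sharp if the Rank Condition holds wherever $G\ne0$. If $P^*_t=0$ almost everywhere and the law of $Y(t)$ is weakly continuous in $t$, then $F_{Y(t)}$ is point identified for every $t\in\mathcal T$.

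Equation (4) holds type by type, so it needs no assumption on the distribution of heterogeneity. The requirement $P_t^*=0$ plays the role of the common support condition of Imbens and Newey (2009), and it can be checked from the data.

For the converse, let $\mathcal S$ be the space of all $k\times k$ matrices, of symmetric matrices, or of diagonal matrices, chosen to contain every slope $H$. Put $L=\operatorname{span}\{m(H):H\in\mathcal S\}$.

**Theorem 2 (Necessity).** Fix a schedule and an instrument distribution satisfying Assumptions 1 and 2(i). Suppose $G$ is continuous with constant rank on an open set $O\subset\mathcal T\times\mathbb R^k$, and the Rank Condition fails at $(t_0,v_0)\in O$.

(a) For every $\epsilon>0$ there are two structures that satisfy Assumptions 1 and 2 and generate the same law of $(Y,T,Z)$, with
$$\mathbb E[Y(t_0)]<\epsilon\ \text{ in one},\qquad \mathbb E[Y(t_0)]>1-\epsilon\ \text{ in the other}.$$
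Both have continuous outcome paths in $[0,1]$. They share a first stage in which $\xi$ is affine, $S\in\mathcal S$, and $(t,\xi(t))\in O$ for all units and all $t$ near $t_0$.

(b) Fix any first stage satisfying Assumption 2 in which $\xi$ is $C^1$ and $S\in\mathcal S$ is bounded. Suppose $\xi(t)$ has a density $\rho(t,\cdot)$, and that
$$\Sigma(t,v)=\rho(t,v)\,\mathbb E[u(S)u(S)'\mid\xi(t)=v]$$
is continuous with range $L$ on $O$. Then two outcome processes with continuous paths in $[0,1]$ generate the same data and have different $\mathbb E[Y(t_0)]$.

On a region of constant rank, the Rank Condition is therefore necessary and sufficient. Part (a) shows that without it the data can be almost uninformative. Part (b) shows that the failure occurs at every first stage with nondegenerate slope heterogeneity, even if that first stage is known.

Now suppose that finitely many regimes pass through $(t,v)$, with slopes $H_1,\dots,H_J$. The Rank Condition becomes $e\in\operatorname{span}\{m(H_j)\}$.

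**Theorem 3 (Order Conditions).**

(a) The Rank Condition fails whenever $J\le k$.

(b) It holds if $J=k+1$ and $H_j=H_0+a_jD$, with distinct scalars $a_j$ and $\det D\ne0$.

(c) For Lebesgue almost every $(H_1,\dots,H_J)\in\mathcal S^J$, it holds if and only if $J\ge\dim L$, where:

| $\mathcal S$ | $\dim L$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| diagonal | $2^k$ | 4 | 8 | 16 |
| symmetric | $\frac1{k+2}\binom{2k+2}{k+1}$ | 5 | 14 | 42 |
| all | $\binom{2k}{k}$ | 6 | 20 | 70 |

Unstructured variation thus needs exponentially many regimes, whereas scaling one schedule needs only $k+1$.

Marginal effects can be identified without any large support.

**Corollary 1 (Marginal Effects).** Suppose Assumptions 1 and 2 hold, $S\in\mathcal S$, and $G$ is continuous with range $L$ on an open set $O\subset\mathcal T\times\mathbb R^k$. Let the paths $Y(\cdot)$ be uniformly bounded and uniformly Lipschitz. Then $\mathbb E[\nabla Y(t)\mid\xi(t)=v]$ is identified on $O$, almost everywhere with respect to $dt\Pr(\xi(t)\in dv)$.

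This is a vector of marginal treatment effects. Each component is the effect of one treatment with the others held fixed, and all components refer to the same subpopulation.

### 3.2 Generated schedules

We now let $c$ be unknown. We say that the instruments have *full range* if $(t,\xi(t,\eta))\in\Omega_a$ for all $t\in\mathcal T$, $\eta$ and $a$. One of the three cases below replaces functional form by exclusion restrictions.

**Assumption 3 (Treatment-Specific Instruments).**

(i) $Z$ consists of independent blocks $Z_j=(P_j,A_j)$, and $c_j(t,z)=c_j(t_j,z_j)$.

(ii) Each map $\xi(\cdot,\eta)-c(\cdot,z)$ is continuous and strongly monotone on $\mathbb R^k$, and $T$ is its zero.

(iii) Let $\tilde\xi_j(s)$ be the value of $\xi_j$ when $t_j=s$ and the other $k-1$ equations are solved. The function $\Gamma_j(s,x)=\Pr\{\tilde\xi_j(s)<x\}$ is $C^1$ with $\partial_x\Gamma_j>0$. The densities $f_{T_j|Z_j}$ are bounded.

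Dependent blocks can be made independent by reweighting, provided their joint law is equivalent to the product of their marginals. Interactions among the treatments through $\xi$ remain heterogeneous.

**Theorem 4 (Unknown Schedules).** Suppose Assumptions 1 and 2 hold.

(a) *(Scaled schedule)* Let $c(t,z)=p-a\,d(t)$ with $d$ unknown, where $A$ is a bounded scalar with at least $k+1$ support points. Assume full range and $\mathbb E\int_{\mathcal T}\|S\|^kdt<\infty$. Let $\omega$ be the polynomial of degree $k$ with $\mathbb E[\omega(A)A^j]=\mathbf 1\{j=k\}$ for $0\le j\le k$, and put $W=\omega(A)/f(P|A)$. For bounded $\psi$ vanishing off $\mathcal T$,
$$\mathbb E[W\psi(T,Y)]=\int_{\mathcal T}\det\nabla d(t)\ \mathbb E[\psi(t,Y(t))]\,dt.\tag{5}$$
Hence $F_{Y(t)}$ is identified for almost every $t$ with $\det\nabla d(t)\neq0$.

(b) *(Additive shifter)* Let $c(t,z)=p-c_0(t,a)$ with $c_0$ unknown and $A\in\{1,\dots,J\}$. Assume full range, that $\xi(t)$ has all exponential moments, and that $\det(S+\nabla c_0)$ is bounded and bounded away from zero. Then $c_0(t,a)-c_0(t,1)$ is identified, and Theorem 1 applies with this difference in place of $c_0$.

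(c) *(No functional form)* Under Assumption 3, Theorem 1 applies with
$$V_j=1-F_{T_j|Z_j}(T_j|Z_j),\qquad H=\operatorname{diag}\{f_{T_j|Z_j}(T_j|Z_j)\}.$$
The Rank Condition holds at $(t,v)$ if and only if, for each $j$, $f_{T_j|Z_j}(t_j|Z_j)$ is nondegenerate across the regimes that attain $1-F_{T_j|Z_j}(t_j|Z_j)=v_j$.

Part (a) uses one more instrument than there are treatments, and its weight depends on the instruments alone. It also covers schedules $c_1(t)+C_2(t)p+a\,c_3(t)$ with unknown smooth coefficients and $\det C_2>0$, after multiplying (1) by $C_2^{-1}$. Part (c) combines the two generated regressors that Lee (2018) studies separately: the conditional CDF, and the generalized propensity score of Hirano and Imbens (2004).

## 4 Examples

### 4.1 Demand and supply with taxes

A competitive market for $k$ goods has demand $D(t,\eta)$ at consumer prices $t$ and inverse supply $MC(q,\eta)$. With an ad valorem rate $R\geq 0$ and specific taxes $\tau$, equilibrium requires
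$$T=(1+R)\,MC(D(T,\eta),\eta)+\tau .$$
This is (1) with $\xi=-MC\circ D$ and $c=P-At$, where $A=1/(1+R)$ and $P=A\tau$.

**Corollary 2 (Demand Systems).** Let Assumption 1 hold. Suppose $D$ and $MC$ are $C^1$, $-D$ is strictly monotone, and $MC$ is monotone. If $R$ takes $k+1$ values and the taxes have full range, then the distribution of the vector $D(t,\eta)$ is identified for every $t\in\mathcal T$.

No index restriction or bound on the number of demand and cost shocks is needed. Zoutman, Gavrilova and Hopland (2018) use the known incidence of a tax to identify elasticities for a single good.

### 4.2 Nonlinear budget sets

A consumer chooses a bundle $t$ and a numeraire $x$ subject to $x=B-P't-C(t,A)$. The tariff $C$ is known, convex and $C^2$, and $A$ is finite-valued. Utility is $C^2$ and strictly quasi-concave, with a positive derivative in $x$. Let $\mu(t,x,\eta)$ be the vector of marginal rates of substitution. Income effects are unrestricted, so this model lies outside (1).

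**Proposition 1 (Income Effects).** Let $(P,B,A)$ be independent of $\eta$, and let $\mathcal X$ be a bounded open set of interior bundles $(t,x)$. Suppose the density of $(P,B)$ given $A$ is bounded away from zero at all values that lead some consumer to choose a bundle in $\mathcal X$. Suppose a bounded $\omega$ satisfies $\mathbb E[\omega(t,A)\,m(\nabla^2C(t,A))]=e$ for $(t,x)\in\mathcal X$. Then, for bounded $\psi$ vanishing off $\mathcal X$,
$$\mathbb E\Big[\frac{\omega(T,A)}{f(P,B|A)}\psi(T,X,Y)\Big]=\int_{\mathcal X}\mathbb E[\psi(t,x,Y(t,x))]\,dt\,dx .$$

One admissible outcome is $Y(t,x)=\mu(t,x,\eta)$, which is observed as the marginal price. The joint distribution of marginal willingness to pay is therefore identified at every bundle in $\mathcal X$. Blomquist and Newey (2002) use budget set variation for a single good. The hedonic analyses of Heckman, Matzkin and Nesheim (2010) and Chernozhukov, Galichon, Henry and Pass (2021) need less variation in schedules but allow only one unobservable per attribute.

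## 5 Inference for the Treatment Effects

**Assumption 4 (Estimation).** The following hold on a neighborhood of $t_0$.

(i) $W$ and $f_T$ are bounded, and $\mathbb E[W\psi(T,Y)]=\int\kappa(t)\int\psi(t,y)\,dF_t(y)\,dt$ for bounded $\psi$. Here the $F_t$ are CDFs, $\kappa$ is continuous, and $\kappa(t_0)\ne0$.

(ii) The Hölder norm of order $\beta$ of $t\mapsto F_t(y)$ is bounded uniformly in $y$.

(iii) $\max_{i:K_i\ne0}|\hat W_i-W_i|=O_p(\delta_n)$, with $\delta_n\to0$.

(iv) $\Lambda(t,y)=f_T(t)\,\mathbb E[W^2\mathbf 1\{Y\le y\}|T=t]$ is continuous at $t_0$, uniformly in $y$.

By (5), the identity in (i) holds with $F_t=F_{Y(t)}$ and $\kappa=\det\nabla d$. By (4), it also holds for the trimmed weight $W\mathbf 1\{(T,V)\in\mathcal I_M\}$. In that case $\kappa(t)=\Pr\{(t,\xi(t))\in\mathcal I_M\}$, and $F_t$ is the CDF of $Y(t)$ given this event.

**Theorem 5 (Weak Convergence).** Suppose Assumption 4 holds, $h\to0$ and $nh^k\to\infty$. Then
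$$\sup_y|\hat F(y)-F_{t_0}(y)|=O_p\big((nh^k)^{-1/2}+h^\beta+\delta_n\big).$$
If also $\sqrt{nh^k}(h^\beta+\delta_n)\to0$, then $\sqrt{nh^k}(\hat F-F_{t_0})$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance
$$\frac{f_T(t_0)\int K_*^2}{\kappa(t_0)^2}\ \mathbb E\big[W^2\varepsilon(y_1)\varepsilon(y_2)\mid T=t_0\big].$$
Here $\varepsilon(y)=\mathbf 1\{Y\le y\}-F_{t_0}(y)$ and $K_*=\iota'(\int Krr')^{-1}rK$.

Quantiles and other Hadamard-differentiable functionals follow by the delta method. In Theorem 4(a) with finitely many regimes, the only function to estimate in Step 1 is $f(p|a)$. Suppose it is Hölder of order $s>\beta$ and bounded away from zero near a compact set containing the relevant values of $P$. A kernel estimator then gives $\delta_n=(\log n/n)^{s/(2s+k)}$, so the rate $n^{-\beta/(2\beta+k)}$ of a randomized experiment is attained.

Theorem 4(a) allows the range of $A$ to be arbitrarily small. The last result gives the exact cost of a small range. Let $\mathcal T$ be the unit ball and $t_0=0$. Let $A=\Delta A_0$ with $0<\Delta\le1$, where $A_0\in[0,1]$ has a fixed known law with at least $k+1$ support points. Let $P$ be independent of $A$ and uniform on the ball of radius $k+5$.

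Fix $\bar C\ge k+1$. Let $\mathcal M_\Delta$ contain the structures of Theorem 4(a) in which $\|S\|$, $\|\nabla d\|$, $|\det\nabla d|^{-1}$ and the Hölder norms of order $\beta$ of $t\mapsto F_{Y(t)}(y)$ are at most $\bar C$.

**Theorem 6 (Minimax Rate).** Let $\Delta=\Delta_n$ satisfy $n\Delta^{2k}\to\infty$, and put
$$\epsilon_n=(n\Delta^{2k})^{-\beta/(2\beta+k)}.$$
With the known weight and $h=\epsilon_n^{1/\beta}$, we have $\sup_y|\hat F(y)-F_{Y(0)}(y)|=O_p(\epsilon_n)$ uniformly over $\mathcal M_\Delta$. Conversely, there is $c_*>0$ such that, for large $n$, every estimator has error at least $c_*\epsilon_n$ with probability at least $1/4$ at some member of $\mathcal M_\Delta$.

## 6 Conclusion

Variation in the slope of a common schedule can replace invertibility of the first stage. The required variation is described exactly by a linear condition on minors, and the causal distribution remains a partial mean. The results rely on a unique equilibrium and on instruments that act through a common schedule, and population effects need a support condition. When the Rank Condition fails, we have shown that point identification fails, but we have not characterized the identified set for a given data distribution.

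# Appendix

Section A gives a change of variables for a fixed type, the algebra of minors, and a device for perturbing outcomes. Sections B, C and D prove the results of Sections 3, 4 and 5.

## A Preliminaries

We use the area formula (Federer, 1969, Theorem 3.2.5): if $\Phi$ is a one-to-one locally Lipschitz map from an open set $E\subset\mathbb R^k$ to $\mathbb R^k$, then $\int_{\Phi(E)}g=\int_E(g\circ\Phi)|\det\nabla\Phi|$ for all measurable $g\geq 0$.

**Lemma A.1 (Change of Variables).** Under Assumptions 1 and 2, for nonnegative or bounded $\psi$ vanishing off $\mathcal T$,
$$\mathbb E[\psi(T,V,A,\eta)\mid\eta]=\int_{\mathcal T}\int\psi(t,\xi(t),a,\eta)\det\{S(t)+H\}\,\lambda\,dF_A(a)\,dt,\tag{6}$$
where $H$ and $\lambda$ are evaluated at $(t,\xi(t),a)$. In particular, for a bounded vector function $x$ vanishing off $\mathcal T$,
$$\mathbb E[x(T,V,Y)'m(H)\mid\eta]=\int_{\mathcal T}x(t,\xi(t),Y(t))'\,G(t,\xi(t))\,u(S(t))\,dt.\tag{7}$$

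*Proof.* Fix $\eta$ and $a$. The set $E=\{t:(t,\xi(t))\in\Omega_a\}$ is open, and $\Phi(t)=\pi(t,\xi(t),a)$ is locally Lipschitz on it. By Assumption 2(iii), $p\in\mathcal P_a$ induces the treatment $t\in\mathcal T$ exactly when $t\in E$ and $p=\Phi(t)$. Hence $\Phi$ is one-to-one, and $V=\xi(t)$ at such a $p$.

Differentiating $c(t,\Phi(t),a)=\xi(t)$ gives $\nabla_pc\,\nabla\Phi=S+H$ almost everywhere. The sign condition then gives
$$f(\Phi(t)|a)\,|\det\nabla\Phi(t)|=\lambda\det(S+H).$$
Apply the area formula and integrate over $a$, using the independence of $Z$ and $\eta$. This proves (6). Equation (7) follows from (3), because $m(H)$ is bounded. ∎

If $\xi(t)$ has a density $\rho$ and $u(S)$ is integrable, averaging (6) over $\eta$ gives (2), with $\theta=\rho\,\mathbb E[\mathbf 1\{Y(t)\le y\}u(S)\mid\xi(t)=v]$.

**Lemma A.2 (Minors).** For each choice of $\mathcal S$, we have $e\in L$ and $\operatorname{span}\{u(S):S\in\mathcal S\}=L$.

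*Proof.* The first claim follows from $m(sI)/s^k\to e$. For invertible $S$, expansion in principal minors and the Cauchy–Binet formula give
$$\det(S+H)=\det S\,\det(I+S^{-1}H)=\det S\ m\big((S^{-1})'\big)'m(H)$$
for all matrices $H$. Distinct minors of a general matrix share no monomial, so they are linearly independent. Thus $u(S)=\det S\cdot m((S^{-1})')$. Inverse transposition permutes the invertible elements of $\mathcal S$, which are dense in $\mathcal S$. The two spans therefore agree. ∎

For the next lemma, fix a first stage with bounded $S$. Let $\gamma(t,\eta)$ be continuous in $t$ and vanish off $\mathcal T$, with $|\gamma|<1$. Let $f_0$ be a positive density on $[0,1]$ that is symmetric about $1/2$. Append to $\eta$ an independent uniform variable $U$, and let $Y^\gamma(t)$ be the $U$-quantile of the density
$$f_0(y)\{1+\gamma(t,\eta)\operatorname{sgn}(y-1/2)\}.\tag{8}$$

**Lemma A.3 (Outcome Perturbations).** The paths of $Y^\gamma$ are continuous, and
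$$\mathbb E[Y^\gamma(t)]=\tfrac12+\mathbb E[\gamma(t,\eta)]\int|y-\tfrac12|f_0(y)\,dy.$$
Given $(T,Z)$, the observed outcome has density (8) with $\gamma$ replaced by $\bar\gamma=\mathbb E[\gamma(T,\eta)|T,Z]$. Moreover, $\bar\gamma=0$ if
$$G(t,\xi(t))\ \mathbb E[\gamma(t,\eta)u(S)\mid\xi(t)]=0\quad\text{a.s., for each }t.\tag{9}$$

*Proof.* The CDF of (8) is strictly increasing in $y$ and continuous in $\gamma$, so its quantiles are continuous in $\gamma$. The two formulas follow by integrating out $U$.

If $G(t,v)x=0$, then $\int(x'm(H))^2\lambda\,dF_A=0$, so $\lambda\,x'm(H)=0$ for almost every $a$. By (3), (6) and (9), $\mathbb E[\gamma(T,\eta)\psi(T,V,A)]=0$ for all bounded $\psi$. On the event $T\in\mathcal T$, the variables $(T,V,A)$ determine $Z$. Hence $\bar\gamma=0$. ∎

## B Identification Results

### B.1 Proof of Theorem 1

Apply (7) with $x=\psi G^+e$. On $\mathcal I$ we have $e'G^+Gu(S)=e'u(S)=1$, which proves (4).

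Average over $\eta$ and let $M\to\infty$. By monotone convergence, $\int_EF_t^*(y)\,dt$ is identified for every Borel set $E\subset\mathcal T$. This identifies $F_t^*(y)$ for almost every $t$ and all rational $y$, and hence for all $y$. The total mass of $F_t^*$ is $1-P_t^*$. The bounds and the statement on point identification follow.

For sharpness, note that $m(H)$ has an entry equal to one. So $G(t,v)=0$ implies $\lambda(t,v,a)=0$ for almost every $a$, and (6) gives $\Pr\{T\in\mathcal T,\ G(T,V)=0\}=0$. The outcome $Y(t)$ can therefore be redefined arbitrarily on $\{G(t,\xi(t))=0\}$ without changing the data. Under the stated condition this event is $\{(t,\xi(t))\notin\mathcal I\}$, so both bounds are attained. ∎

### B.2 Proof of Theorem 2

Let $\Pi(t,v)$ be the orthogonal projection onto the range of $G$. It is continuous on $O$. Write $\Pi_0=\Pi(t_0,v_0)$, and let $L_0\subset L$ be its range.

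**Part (a).** Let $\mathcal C=\{S\in\mathcal S:x'Sx>\bar H|x|^2\text{ for all }x\ne0\}$, which is a translate of an open cone in $\mathcal S$. If $\xi$ is affine with slope in $\mathcal C$, then $\xi-c(\cdot,z)$ is strictly monotone on $\mathcal T$ and has a positive Jacobian determinant. Let $T$ be its zero if there is one, and a fixed point outside $\mathcal T$ otherwise. Assumption 2 then holds.

*Step 1: a small minority can offset any type.* We claim that
$$\Big\{\sum_lb_l\Pi_0u(S_l):S_l\in\mathcal C,\ \sum_l|b_l|\le1\Big\}=L_0,$$
where the sums are finite. The set is convex and symmetric. If it is not all of $L_0$, there is a nonzero $x\in L_0$ such that the polynomial $x'u(S)$ is bounded on $\mathcal C$.

Such a polynomial is constant, since otherwise its leading homogeneous part would vanish on an open cone. Call the constant $x_0$. Then $(x-x_0e)'u(S)=0$ on $\mathcal S$. By Lemma A.2, $x-x_0e$ lies in $L$ and is orthogonal to $L$. So $x=x_0e$ and $e\in L_0$, which is a contradiction.

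*Step 2: the offset extends to a neighborhood.* Fix $S_0\in\mathcal C$ and a small $\delta>0$. By Step 1 there are $S_1,\dots,S_N\in\mathcal C$ and $b\in\mathbb R^N$ with
$$\sum_l|b_l|<\delta,\qquad \sum_lb_l\Pi_0u(S_l)=-\Pi_0u(S_0).$$
By adding types with $b_l=0$, we may assume that $\Pi_0u(S_1),\dots,\Pi_0u(S_N)$ span $L_0$. Near $(t_0,v_0)$, the matrix $Q=\Pi\,[u(S_1),\dots,u(S_N)]$ then has the same range as $\Pi$, so $Q^+$ is continuous. The function $b(t,v)=b-Q^+\{Qb+\Pi u(S_0)\}$ is continuous, equals $b$ at $(t_0,v_0)$, and satisfies
$$\Pi(t,v)\Big\{u(S_0)+\sum_{l\ge1}b_l(t,v)u(S_l)\Big\}=0.\tag{10}$$

*Step 3: the two structures.* Choose $q_l>|b_l|$ with $\sum_{l\ge1}q_l<\delta$, and set $q_0=1-\sum_{l\ge1}q_l$. Draw $l$ with probabilities $q_l$. Independently, draw $\zeta$ uniformly from a small open ball $\mathcal B$ about $v_0$. Set $\xi(t)=\zeta+S_l(t-t_0)$.

Choose a continuous function $\chi(t,v)\in[0,1-\delta]$ with $\mathbb E\chi(t_0,\zeta)\ge1-2\delta$. Let its support lie in a small neighborhood of $t_0$ times a compact subset of $\mathcal B$. With $\mathcal B$ and this neighborhood small enough, $|b_l(t,v)|\le q_l$ for $l\ge1$ and $v-S_l(t-t_0)\in\mathcal B$ for $l\geq 0$ on the support. On that support, $l$ therefore has probabilities $q_l$ given $\xi(t)=v$. Define
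$$\gamma=\chi(t,\xi(t))\ \text{ if }l=0,\qquad \gamma=\chi(t,\xi(t))\,\frac{q_0\,b_l(t,\xi(t))}{q_l}\ \text{ if }l\ge1 .$$

Then $|\gamma|\le1-\delta$, and (10) implies (9). By Lemma A.3, $Y^\gamma$ and $Y^{-\gamma}$ generate the same data. Also
$$\mathbb E\gamma(t_0,\eta)\ge(1-\delta)(1-2\delta)-\delta\ge1-4\delta.$$
Taking $\delta$ small and $f_0$ concentrated near $0$ and $1$ proves (a).

**Part (b).** The vector $x=(I-\Pi)e$ lies in $L$, is continuous on $O$, and is nonzero at $(t_0,v_0)$. Take a continuous $\chi\ge0$ with compact support in $O$ and $\chi(t_0,v_0)>0$. Set $\gamma=\chi\,u(S)'\Sigma^+x$, evaluated at $(t,\xi(t))$, and scale $\chi$ so that $|\gamma|\le1/2$. Then
$$\rho\,\mathbb E[\gamma u(S)\mid\xi(t)=v]=\chi x.$$
Since $Gx=0$, condition (9) holds. Multiplying by $e'$ and integrating gives $\mathbb E\gamma(t_0,\eta)=\int\chi|x|^2dv>0$. Apply Lemma A.3 to $\pm\gamma$. ∎

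In both parts the means are continuous in $t$, so they differ on an open set of treatments.

### B.3 Proof of Theorem 3

(a) If $e=\sum_jw_jm(H_j)$, then (3) gives $\sum_jw_j\det(S+H_j)=1$ for every matrix $S$. When $J\le k$, choose the $j$th column of $S$ to be minus the $j$th column of $H_j$. Every determinant then vanishes, which is a contradiction.

(b) The vector $m(H_0+aD)$ is a polynomial in $a$ of degree $k$ with leading coefficient $(\det D)e$. Its $k$th divided difference gives
$$\sum_j\frac{m(H_j)}{\prod_{l\ne j}(a_j-a_l)}=(\det D)\,e .$$

(c) For a proper subspace $L'\subset L$, the set $\{H\in\mathcal S:m(H)\in L'\}$ lies in the zero set of a nonzero polynomial, so it is null. Apply this successively with Fubini's theorem. If $J\ge\dim L$, the vectors $m(H_j)$ span $L$ almost everywhere, and $e\in L$. If $J<\dim L$, the vectors $e,m(H_1),\dots,m(H_J)$ are linearly independent almost everywhere.

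It remains to compute $\dim L$. For general matrices the $\binom{2k}k$ minors are independent. For diagonal matrices the nonzero minors are the $2^k$ square-free monomials.

For symmetric matrices, $m(H)$ gives, up to fixed signs, the Plücker coordinates of the graph of $H$. These graphs are dense among the Lagrangian subspaces of $\mathbb R^{2k}$. So $L$ is a nonzero subspace, invariant under the symplectic group, of the kernel of the contraction $\bigwedge^k\to\bigwedge^{k-2}$. That kernel is an irreducible representation of dimension $\binom{2k}k-\binom{2k}{k-2}$ (Fulton and Harris, 1991, Section 17.2). This number equals $\frac1{k+2}\binom{2k+2}{k+1}$. ∎

### B.4 Proof of Corollary 1

It suffices to treat scalar $Y$. Take $\psi\in C_c^1(O)$. The function $t\mapsto\psi(t,\xi(t))Y(t)$ is Lipschitz with compact support, so
$$\int\psi\,\partial_jY(t)\,dt=-\int Y(t)\Big\{\partial_{t_j}\psi+\sum_l\partial_{v_l}\psi\,S_{lj}\Big\}dt .$$
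The term in braces is affine in $S$. It therefore equals $x(t,v)'u(S)$ for a known continuous $x$ with compact support in $O$. Since $u(S)\in L$, we have $G^+Gu(S)=u(S)$. Equation (7) gives
$$\int\mathbb E[\psi(t,\xi(t))\,\partial_jY(t)]\,dt=-\mathbb E[Y\,x(T,V)'G(T,V)^+m(H)].$$
This identifies the signed measure $dt\,\mathbb E[\partial_jY(t);\xi(t)\in dv]$ on $O$. Theorem 1 identifies $dt\Pr(\xi(t)\in dv)$ there. The Radon–Nikodym derivative of the first with respect to the second is the conditional mean. ∎

### B.5 Proof of Theorem 4

(a) The polynomial $\omega$ exists because the moment matrix of $(1,A,\dots,A^k)$ is nonsingular. Here $\lambda(t,v,a)=f(v+a\,d(t)|a)$, which is positive at $v=\xi(t)$ by full range. So (6) gives
$$\mathbb E[W\psi(T,Y)\mid\eta]=\int_{\mathcal T}\psi(t,Y(t))\int\omega(a)\det\{S+a\nabla d(t)\}\,dF_A(a)\,dt .$$
The same formula with absolute values, together with the moment condition, gives integrability. The determinant is a polynomial in $a$ of degree at most $k$ whose coefficient on $a^k$ is $\det\nabla d(t)$. This proves (5). Choosing $\psi$ free of $y$ identifies $\det\nabla d$, and a ratio then identifies $F_{Y(t)}$.

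(b) For $\varphi\ge0$ vanishing off $\mathcal T$ and $x\in\mathbb Z^k$, (6) gives
$$\mathbb E\Big[\frac{\varphi(T)\exp(x'P)}{f(P|a)}\,\Big|\,A=a\Big]=\int\varphi(t)M_a(t,x)\,dt,$$
where
$$M_a(t,x)=\exp\{x'c_0(t,a)\}\ \mathbb E\big[\exp\{x'\xi(t)\}\det\{S+\nabla c_0(t,a)\}\big].$$
Thus $M_a(t,x)$ is identified for almost every $t$. The bounds on the determinant imply that
$$\log\{M_a(t,x)/M_1(t,x)\}-x'\{c_0(t,a)-c_0(t,1)\}$$
is bounded in $x$. Letting $x\to\infty$ along each axis identifies the difference almost everywhere, and by continuity everywhere. Absorbing $c_0(\cdot,1)$ into $\xi$ preserves Assumption 2.

(c) A continuous strongly monotone map of a Euclidean space is a bijection. So there is a unique point $\tilde t$ with $\tilde t_j=s$ that solves all equations except the $j$th, and it does not depend on $Z_j$. Let $\Psi=\xi-c(\cdot,Z)$. Unless $T=\tilde t$,
$$0<(T-\tilde t)'\{\Psi(T)-\Psi(\tilde t)\}=(T_j-s)\{c_j(s,Z_j)-\tilde\xi_j(s)\}.$$
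If $T=\tilde t$, both factors vanish. Hence $T_j>s$ exactly when $\tilde\xi_j(s)<c_j(s,Z_j)$. Since $\tilde\xi_j(s)$ is independent of $Z_j$,
$$\bar c_j(s,z_j):=\Gamma_j(s,c_j(s,z_j))=1-F_{T_j|Z_j}(s|z_j).$$

Put $\bar\xi_j(t)=\Gamma_j(t_j,\xi_j(t))$. The system $\bar\xi=\bar c$ has the same solutions as (1). At a solution its Jacobian is $\operatorname{diag}(\partial_x\Gamma_j)(S-\nabla_tc)$. So Assumption 2 holds with the identified schedule $\bar c$.

The slope of $\bar c$ is $\operatorname{diag}(R_j)$, where $R_j=f_{T_j|Z_j}$. Its nonzero minors form the vector $\bigotimes_j(1,R_j)'$, and $\lambda=\prod_j\lambda_j$. In these coordinates,
$$e=\bigotimes_j(0,1)',\qquad G=\bigotimes_jG_j,\qquad G_j=\int(1,R_j)'(1,R_j)\lambda_j\,dF_{A_j}.$$
The Rank Condition holds exactly when $(0,1)'\in\operatorname{range}G_j$ for every $j$. A singular $G_j$ has range $\{0\}$ or a line through some $(1,r)'$. So the condition is that every $G_j$ be nonsingular, as stated. ∎

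## C Examples

**Proof of Corollary 2.** Suppose $t\ne t'$ are both equilibria, with quantities $q$ and $q'$. Then $A(t-t')=MC(q)-MC(q')$. The inner product with $q-q'$ is negative on the left and nonnegative on the right, so the equilibrium is unique.

Let $M=\nabla MC$ and $N=-\nabla D+\delta I$ with $\delta>0$. If $(aI+MN)x=0$ for some $a>0$, then
$$0=(Nx)'(ax+MNx)\ge a\delta|x|^2.$$
So $\det(aI+MN)$ does not vanish for $a>0$. It is positive for large $a$, and hence for all $a>0$. Letting $\delta\to0$ verifies Assumption 2(iii). The slopes are $AI$, so Theorem 3(b) and full range give $P_t^*=0$. Apply Theorem 1 to $Y(t)=D(t,\eta)$. ∎

**Proof of Proposition 1.** Fix $\eta$ and $a$. The budget set is convex, so $(t,x)\in\mathcal X$ is chosen exactly when
$$P=\mu(t,x)-\nabla C(t,a),\qquad B=x+P't+C(t,a).$$
This defines a one-to-one $C^1$ map $(t,x)\mapsto(P,B)$. Because $dB-t'dP=\mu'dt+dx$, its Jacobian determinant is
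$$\det\begin{pmatrix}\nabla_t\mu-\nabla^2C&\partial_x\mu\\ \mu'&1\end{pmatrix}=(-1)^k\det(S+\nabla^2C),\qquad S=(\partial_x\mu)\mu'-\nabla_t\mu .$$
The second-order condition makes $S+\nabla^2C$ positive semidefinite, and $S$ does not depend on $a$. By the area formula, the weighted expectation given $\eta$ equals
$$\int_{\mathcal X}\psi(t,x,Y(t,x))\ u(S)'\,\mathbb E[\omega(t,A)m(\nabla^2C(t,A))]\,dt\,dx .$$
Use $u(S)'e=1$ and average over $\eta$. ∎

## D Inference for the Treatment Effects

### D.1 Proof of Theorem 5

Let $Q_n=n^{-1}\sum_iW_iK_ir_ir_i'$, and let $\hat Q$ be the same matrix with $\hat W_i$. By Assumption 4(i), $\mathbb EQ_n\to\kappa(t_0)\int Krr'$, which is nonsingular. Also $Q_n-\mathbb EQ_n=O_p((nh^k)^{-1/2})$ and $\hat Q-Q_n=O_p(\delta_n)$.

Let $r(s)'\vartheta_y$ be the Taylor polynomial of $s\mapsto F_{t_0+hs}(y)$. Then $\vartheta_y=F_{t_0}(y)\iota+O(h)$, and
$$\hat F(y)-F_{t_0}(y)=\iota'\hat Q^{-1}\frac1n\sum_i\hat W_iK_ir_i\big(\mathbf 1\{Y_i\le y\}-r_i'\vartheta_y\big).\tag{11}$$
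Replacing $\hat W_i$ by $W_i$ in the sum costs $O_p(\delta_n)$, uniformly in $y$. The resulting average has mean
$$\int\kappa(t_0+hs)K(s)r(s)\{F_{t_0+hs}(y)-r(s)'\vartheta_y\}\,ds=O(h^\beta).$$
Its centered part, multiplied by $\sqrt{nh^k}$, is $\mathbb B_n(y)-F_{t_0}(y)\mathbb B_n(\infty)+O_p(h)$. Here $\mathbb B_n$ is the empirical process of the functions $h^{k/2}W_iK_ir_i\mathbf 1\{Y_i\le y\}$, for $y\in(-\infty,\infty]$.

Each coordinate of these functions forms a VC class with index bounded in $n$. The envelopes have bounded second moments and are $O(h^{-k/2})=o(\sqrt n)$, so the Lindeberg condition holds. By Assumption 4(iv), the covariances converge to $\Lambda(t_0,y_1\wedge y_2)\int K^2rr'$. The second moments of increments are at most a constant times $|\Lambda(t_0,y_1)-\Lambda(t_0,y_2)|+o(1)$, uniformly, and this semimetric is totally bounded.

These are the conditions of the central limit theorem for classes that change with $n$ (van der Vaart, 1998, Theorem 19.28). So $\mathbb B_n$ converges weakly to a tight Gaussian process with that covariance. Both claims follow from (11). ∎

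### D.2 Proof of Theorem 6

*Upper bound.* Constants below are uniform over $\mathcal M_\Delta$ and $\Delta$. Rescaling $\omega$ shows that $|W|\le C\Delta^{-k}$, and (6) shows that $f_T\le C$ on $\mathcal T$. The function $\kappa=\det\nabla d$ has constant sign and satisfies $\bar C^{-1}\le|\kappa|\le\bar C^k$. Hence $\|(\mathbb EQ_n)^{-1}\|\le C$, and the mean of the average in (11) is at most $Ch^\beta$.

For a VC class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). So $Q_n-\mathbb EQ_n$ and the centered part of the average in (11) have expected supremum norm at most $C\Delta^{-k}(nh^k)^{-1/2}=C\epsilon_n$. This proves the upper bound.

*Lower bound.* Take $d(t)=t$ and $\xi(t)=\zeta+lt$. Here $l$ is uniform on $\{1,\dots,k+1\}$, and $\zeta$ is independent of $l$ and uniform on the ball of radius $2$. Full range holds. The polynomials $(l+a)^k$ form a basis of the polynomials in $a$ of degree at most $k$. So there are constants $b_l$ with
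$$\sum_lb_l(l+a)^k=a^k,\qquad\text{and hence}\qquad\sum_lb_l=1 .$$

Let $\varphi\ge0$ be smooth and supported in the open unit ball, with $\varphi(0)=1$. For $h=\epsilon_n^{1/\beta}<1/(k+1)$, put
$$\gamma(t,\eta)=\delta h^\beta\varphi(t/h)\,\varphi(\xi(t))\,b_l .$$
Compare the outcomes $Y^\gamma$ and $Y^0$ of Lemma A.3, with $f_0=1$.

When $|t|\le h$, the density of $\xi(t)$ on the unit ball is the same constant for every $l$. Therefore $\mathbb E\gamma(t,\eta)=c_1\delta h^\beta\varphi(t/h)$ for a constant $c_1>0$, and
$$F_{Y^\gamma(t)}(y)=y-c_1\delta h^\beta\varphi(t/h)\min(y,1-y),\qquad y\in[0,1].$$
For small $\delta$, both structures belong to $\mathcal M_\Delta$. Their targets differ by $c_1\delta\epsilon_n/2$ at $y=1/2$.

By (6), wherever $\gamma$ can be nonzero, the probability of $l$ given $(T,Z)$ is proportional to $(l+A)^k$. Thus
$$\bar\gamma=\delta h^\beta\varphi(T/h)\varphi(V)\frac{A^k}{\sum_l(l+A)^k}.$$
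The chi-squared divergence for one observation is
$$\mathbb E\bar\gamma^2\le C\delta^2h^{2\beta+k}\Delta^{2k}=C\delta^2/n.$$
For small $\delta$, the laws of the two samples are within total variation distance $1/2$. Every estimator therefore errs by at least $c_1\delta\epsilon_n/4$ with probability at least $1/4$ under one of them. ∎
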